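# Optimal nonlinear income tax and nonlinear pricing with finitely many types: a proof by one welfare identity

Claude

*Autonomous unpublished manuscript*

**Abstract** This article gives a short proof of Simula's (2010) characterization of the optimal income tax in a finite Mirrlees economy. Utility is linear in consumption, the disutility of labour has a positive and nondecreasing second derivative, and social weights fall with skill. One identity writes the welfare of any feasible allocation as a constant minus nonnegative losses, which vanish together at exactly one allocation. This yields existence, uniqueness, the binding constraints and a formula for incomes, with or without bunching. The conditions on bunches and the necessary and sufficient condition for full separation then take a few lines. The usual bounds on marginal tax rates hold if and only if the least skilled individual would work in the absence of taxes. The comparative statics of separating optima and the extension to nonlinear pricing are also recovered.

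**Keywords** Optimal tax · Bunching · Nonlinear pricing · Adverse selection · Isotonic regression

**JEL Classification** D82 · D86 · H21

## 1. Introduction

This article reconsiders the income tax problem of Mirrlees (1971) when there are finitely many skill levels and labour supply is free of income effects. The main result of Simula (2010), spread over his Propositions 1–5, characterizes the solution. The optimum is unique, it balances the budget, and every adjacent downward incentive constraint binds. A first-order condition holds on average within each group of bunched individuals. Finally, the optimum is fully separating exactly when the incomes obtained by inverting the "Spence-Mirrlees wedges" are positive and strictly increasing.

The original proof follows the reduced-form method that Weymark (1986a,b) developed for preferences linear in leisure. A perturbation argument identifies the binding constraints. Consumption is then solved for and substituted into the objective. The resulting concave programme is treated with Kuhn-Tucker multipliers, separately for two kinds of bunching. The bounds on marginal tax rates and the absence of bunching at the top are quoted from Guesnerie and Seade (1982). Simula and Trannoy (2020) derive related discrete tax formulas for rank-dependent objectives.

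Other methods can replace the Kuhn-Tucker step, and they apply to a continuum of types. Toikka (2011) extends the ironing of Myerson (1981) by convexifying at each allocation level. Nöldeke and Samuelson (2007) and Augias (2026) optimize over the inverse allocation, an idea going back to Goldman et al. (1984). Tokarski (2026) truncates the relaxed solution repeatedly and verifies the outcome by induction. Each method works on a problem already in reduced form, and so needs an optimality argument of its own in addition to the reduction.

Here one verification does both jobs. Equation (8) below expresses the welfare shortfall of any feasible allocation as a sum of nonnegative terms, and setting them to zero gives the optimum. There is no perturbation, compactness argument, multiplier theorem, convexification or pooling algorithm, and no result on optimal taxation is quoted.

The ingredients have precedents. Summation by parts and the passage from adjacent to global incentive constraints are textbook material (Laffont and Martimort 2002). The recursion (6) is the derivative form of dynamic programming for isotonic regression; see Rote (2019), Yu et al. (2020) and Mo et al. (2024, Sect. 3.4). Unrolled, it gives a max-min formula of the kind introduced by Ayer et al. (1955). The contribution is to combine these ingredients in an exact identity, from which the whole characterization can be read without any theory of isotonic regression.

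Three printed statements in Simula (2010) need correction: a tacit hypothesis in Proposition 3(ii), a misprint in Proposition 4, and a claim about the top income in Proposition 10(ii). Each is pointed out where it arises.

Section 2 describes the economy. Section 3 characterizes the optimum. Sections 4 and 5 treat comparative statics and nonlinear pricing, and Section 6 concludes. The central argument is given in the text, and its consequences are proved in the Appendix.

## 2. The model

There are $I\ge2$ individuals, with productivities $0<\theta_1<\dots<\theta_I$. Person $i$ consumes $x_i\in\mathbb R$, earns $z_i\ge0$ and has utility $\gamma x_i-v(z_i/\theta_i)$, where $\gamma>0$.

The function $v$ is $\mathcal C^1$ on $\mathbb R_+$, with $v(0)=0$ and $v'(0)\ge0$. On $(0,\infty)$ it is $\mathcal C^2$, with $v''$ positive and nondecreasing. These requirements are weaker than Simula's, which include $v'''>0$.

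It is convenient to measure utility in money, by setting

$$c_i(y):=v(y/\theta_i)/\gamma,\qquad U_i:=x_i-c_i(z_i).$$

An allocation $(x,z)$ is *feasible* if it is incentive compatible and runs no deficit:

$$U_i\ge x_j-c_i(z_j)\quad\text{for all }i,j,\qquad\qquad B:=\sum_i(z_i-x_i)\ge0. \tag{1}$$

The social weights satisfy $\lambda_1>\dots>\lambda_I>0$ and $\sum_i\lambda_i=I$.

**Problem 1** (*Optimal Income Tax*) Maximize $W:=\gamma\sum_i\lambda_iU_i$ over the feasible allocations.

Let $\Lambda_i:=\lambda_1+\dots+\lambda_i$ and $\beta_i:=\Lambda_i-i$. Then $\beta_0=\beta_I=0$ and $\lambda_i=1+\beta_i-\beta_{i-1}$. For $0<i<I$ one has $\beta_i>0$, since the $i$ largest weights average more than one.

Define three functions of income:

$$t_i:=1-c_i',\qquad d_i:=c_i'-c_{i+1}'=t_{i+1}-t_i,\qquad f_i:=t_i-\beta_id_i, \tag{2}$$

with $d_I:=0$. Thus $t_i(y)$ is the implicit marginal tax rate $T'(y;\theta_i)$, and $\gamma d_i$ is the marginal information rent.

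Each $t_i$ is continuous and decreases strictly to $-\infty$. For $i<I$, one has $d_i(0)\ge0$ and

$$\gamma d_i'(y)=\frac{v''(y/\theta_i)}{\theta_i^2}-\frac{v''(y/\theta_{i+1})}{\theta_{i+1}^2}>0\qquad(y>0).$$

So $d_i$ is strictly increasing, and positive on $(0,\infty)$. Hence every $f_i$ is also continuous and decreases strictly to $-\infty$.

The *threshold* of such a function is the least $y\ge0$ at which it is nonpositive. The function is positive before its threshold and negative after it, and a positive threshold is a zero. The threshold of $f_i$ is denoted $\hat z_i$.

## 3. The optimal allocation

### 3.1. A welfare identity

For $i<I$, the slack in the constraint that keeps person $i+1$ from imitating person $i$ is

$$\sigma_i:=U_{i+1}-\big[x_i-c_{i+1}(z_i)\big]=U_{i+1}-U_i-\int_0^{z_i}d_i .$$

Summation by parts gives

$$\sum_i\lambda_iU_i=\sum_iU_i-\sum_{i<I}\beta_i(U_{i+1}-U_i).$$

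Since $\sum_iU_i=\sum_i\int_0^{z_i}t_i-B$, every allocation satisfies

$$\frac W\gamma=\sum_i\int_0^{z_i}f_i\;-\;B\;-\;\sum_{i<I}\beta_i\sigma_i. \tag{3}$$

Two standard observations relate feasibility to the order of incomes. Put $z_0:=0$.

First, adding the two incentive constraints between persons $i$ and $i+1$ gives $\int_{z_i}^{z_{i+1}}d_i\ge0$. Every feasible allocation therefore satisfies

$$0=z_0\le z_1\le\dots\le z_I. \tag{4}$$

Second, given any $z$ satisfying (4), exactly one consumption vector makes $B$ and all the $\sigma_i$ zero:

$$x_k-x_{k-1}=c_k(z_k)-c_k(z_{k-1})\quad(k=2,\dots,I),\qquad \sum_ix_i=\sum_iz_i. \tag{5}$$

This allocation is feasible. Indeed, by moving from bundle $k-1$ to bundle $k$, person $n$ gains $\int_{z_{k-1}}^{z_k}(t_n-t_k)$. The gain is nonnegative for $k\le n$ and nonpositive for $k>n$, so his own bundle is best.

It remains to deal with the first sum in (3). Write $g^+:=\max(g,0)$ and $g^-:=\max(-g,0)$, and define, from the top down,

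$$m_{I+1}:=0,\qquad m_i:=f_i-m_{i+1}^-\qquad(i=I,\dots,1). \tag{6}$$

Informally, $m_i$ is the marginal value of person $i$'s income, net of the cost of pushing up the incomes of those above him. For $i\le I$, induction shows that $m_i\le f_i$ and that $m_i$ is continuous and decreases strictly to $-\infty$. Let $r_i$ be its threshold.

Substituting $f_i=m_i^+-m_i^-+m_{i+1}^-$ and shifting the index in the last term gives

$$\sum_i\int_0^{z_i}f_i=\sum_i\int_0^{z_i}m_i^+-\sum_i\int_{z_{i-1}}^{z_i}m_i^-. \tag{7}$$

With the finite constant $V:=\sum_i\int_0^\infty m_i^+$, equations (3) and (7) become

$$\boxed{\;V-\frac W\gamma=B+\sum_{i<I}\beta_i\sigma_i+\sum_i\int_{z_i}^\infty m_i^++\sum_i\int_{z_{i-1}}^{z_i}m_i^-\;} \tag{8}$$

At a feasible allocation every term on the right is nonnegative, by (1) and (4). The terms vanish as follows.

- $B$ and all the $\sigma_i$ are zero if and only if (5) holds.
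- The integral of $m_i^+$ is zero if and only if $z_i\ge r_i$.
- The integral of $m_i^-$ is zero if and only if $z_i=z_{i-1}$ or $z_i\le r_i$.

Given (4), the last two conditions together say that $z_i=\max(z_{i-1},r_i)$. These equations and (5) define exactly one allocation, and it is feasible by the second observation above. It attains $W=\gamma V$, while every other feasible allocation does strictly worse. This proves the following result.

**Proposition 1** *Problem 1 has a unique solution. Its incomes are*

$$z_i=\max(r_1,\dots,r_i),\qquad i=1,\dots,I, \tag{9}$$

*and its consumption levels are given by (5). In particular, the budget is balanced and all adjacent downward incentive constraints bind.*

The argument also contains Simula's two-stage reduction. For any fixed $z$ satisfying (4), identity (3) shows that (5) is the unique best feasible consumption vector. This vector does not depend on $\lambda$ and is as smooth as $v$. The resulting welfare, $\gamma\sum_i\int_0^{z_i}f_i$, is his reduced-form objective $\mathcal W^*$. Hence $\partial\mathcal W^*/\partial z_i=\gamma f_i(z_i)$, and $\hat z$ solves his relaxed problem, in which the ordering of incomes is ignored.

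### 3.2. Bunching and marginal tax rates

A *block* is a maximal set of individuals with the same optimal income. By (4) it consists of consecutive individuals, and it may be a singleton.

**Proposition 2** *Let $z$ be the optimal income vector.*

(i) *If $\{i,\dots,k\}$ is a block with income $\bar z$, then*
$$\sum_{n=i}^kf_n(\bar z)\le0,\qquad\text{with equality if }\bar z>0. \tag{10}$$
*In particular, a person $i$ who is bunched with nobody earns $\hat z_i$.*

(ii) *If $v'(0)<\gamma\theta_1$, then $0<t_n(z_n)<1$ for all $n<I$, $t_I(z_I)=0$ and $z_{I-1}<z_I$. If $v'(0)\ge\gamma\theta_1$, the inequality $t_1(z_1)>0$ fails.*

Part (i) gives parts (i), (iii) and (iv) of Simula's Proposition 3. Only the bottom block can have zero income, so (10) is an equality for all the others.

Part (ii) is the rest of that proposition. The hypothesis $v'(0)<\gamma\theta_1$ says that person 1 would work if untaxed. It is not among Simula's stated assumptions, although his definition of the wedge presupposes it. It cannot be omitted. For instance, $v(\ell)=e^\ell-1$ meets all his assumptions, but if $\gamma\theta_I\le1$ then everyone, including person $I$, is bunched at zero.

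### 3.3. Separating optima

The optimum is *fully separating* if $0<z_1<\dots<z_I$. For $i<I$, the *Spence-Mirrlees wedge* is

$$\alpha_i:=d_i/t_i\qquad\text{on}\qquad D_i:=\{y\ge0:t_i(y)>0\}.$$

The domain $D_i$ is $[0,\theta_iv'^{-1}(\gamma\theta_i))$ if $v'(0)<\gamma\theta_i$, and is empty otherwise. The wedge is strictly increasing, because $d_i$ rises and $t_i$ falls.

**Proposition 3** *The optimum is fully separating if and only if $1/\beta_i\in\alpha_i(D_i)$ for all $i<I$ and*

$$0<\alpha_1^{-1}(1/\beta_1)<\dots<\alpha_{I-1}^{-1}(1/\beta_{I-1})<\theta_Iv'^{-1}(\gamma\theta_I). \tag{11}$$

*In that case, an income vector $z$ is optimal if and only if $\alpha_i(z_i)=1/\beta_i$ for all $i<I$ and $t_I(z_I)=0$.*

This is Simula's Propositions 4 and 5. His range condition is printed with $\beta_i$ in place of $1/\beta_i$, whereas the inverses in (11) require the latter. His geometric construction follows from (5). The first equations there put bundles $k-1$ and $k$ on one indifference curve of person $k$, and the last fixes a common vertical shift.

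## 4. Comparative static properties

Let $\mathcal P^0$ be the set of admissible parameters $(\theta,\gamma,\lambda)$ at which the optimum is fully separating, and write $\tau_i:=t_i(z_i)$. A *proportional change* in $\lambda_k$ rescales all other weights by a common factor so that the sum remains $I$.

**Proposition 4** *On $\mathcal P^0$, the optimal allocation is a $\mathcal C^1$ function of the parameters and $\tau_I=0$. Marginal changes have the following effects.*

(i) *A rise in $\gamma$ raises every income.*

(ii) *A rise in $\theta_k$ raises $z_k$ and, if $k<I$, lowers $\tau_k$. If $k>1$, it lowers $z_{k-1}$ and raises $\tau_{k-1}$. No other income or marginal tax rate changes.*

(iii) *A proportional rise in $\lambda_k$ raises $z_j$ and lowers $\tau_j$ for $j<k$. It lowers $z_j$ and raises $\tau_j$ for $k\le j<I$, and leaves $z_I$ unchanged.*

(iv) *For $k>1$, a rise in $\theta_k$ together with a proportional fall in $\lambda_k$ lowers $z_j$ and raises $\tau_j$ for $j<k$. It raises $z_j$ and lowers $\tau_j$ for $k\le j<I$. The income $z_I$ rises if $k=I$ and is otherwise unchanged.*

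These are Simula's Propositions 6–10, with one correction. His Proposition 10(ii) has $z_I$ rising for every $k>1$. But $z_I=\theta_Iv'^{-1}(\gamma\theta_I)$ depends neither on the weights nor on the other productivities.

## 5. Extension to nonlinear pricing

Now let $\lambda_i/I>0$ be the probability of type $i$, with no ordering imposed on the $\lambda_i$. A principal values output by a function $h$ that is continuous on $\mathbb R_+$ and $\mathcal C^2$ on $(0,\infty)$, with $h'>0>h''$. The value $h'(0)$ is understood as a limit and may be infinite.

**Problem 2** (*Nonlinear Pricing*) Maximize $\Pi:=\sum_i\lambda_i[h(z_i)-x_i]$ subject to the incentive constraints in (1) and to $U_i\ge0$ for all $i$.

Keep $d_i$ as before, and redefine

$$t_i:=h'-c_i',\qquad\beta_i:=\frac{I-\Lambda_i}{\lambda_i},\qquad f_i:=\lambda_i(t_i-\beta_id_i). \tag{12}$$

**Proposition 5** *With the definitions (12), Propositions 1–3 and parts (i) and (ii) of Proposition 4 hold for Problem 2, after the following substitutions:*

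- *budget balance is replaced by $U_1=0$;*
- *in Proposition 2(ii), $\gamma\theta_1$ is replaced by $\gamma\theta_1h'(0)$, and the upper bound $1$ by $h'(z_n)$;*
- *the last term of (11) is replaced by the zero of $t_I$.*

This recovers Simula's Proposition 11.

## 6. Conclusion

In the finite quasilinear model, an allocation can fall short of the optimum in four ways. It can leave revenue unspent, concede unnecessary rent, stop an income below its threshold, or open a gap between adjacent incomes beyond the threshold. Identity (8) measures each loss exactly. Because all four can be eliminated at once, the binding constraints and the bunching pattern come out of the same calculation.

## Appendix

*Proof of Proposition 2* (i) By (9), the block $\{i,\dots,k\}$ has $\bar z=r_i$. For $i<n\le k$, one has $r_n\le\bar z$ and hence $m_n(\bar z)\le0$. If $k<I$, then $r_{k+1}>\bar z$, so $m_{k+1}^-(\bar z)=0$; this also holds when $k=I$. Unrolling (6) therefore gives

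$$m_i(\bar z)=\sum_{n=i}^kf_n(\bar z).$$

Since $\bar z$ is the threshold of $m_i$, this proves (10). For a singleton, (10) says that $\bar z$ is the threshold of $f_i$.

(ii) Assume $v'(0)<\gamma\theta_1$. Let $n<I$, and let $i$ be the first member of the block of $n$. If $z_n>0$, then

$$0=m_i(z_n)\le f_i(z_n)<t_i(z_n),$$

and $t_i\le t_n$. If $z_n=0$, then $t_n(0)\ge t_1(0)>0$. In both cases $t_n(z_n)>0$.

Taking $n=I-1$ gives $m_I(z_{I-1})=t_I(z_{I-1})>0$. Thus $z_I=r_I>z_{I-1}$ and $t_I(z_I)=0$.

The bound $t_n(z_n)<1$ could fail only if $z_n=0$ and $v'(0)=0$. But $v'(0)=0$ makes every $f_j(0)$ positive, so that $m_1(0)>0$ and all incomes are positive.

Finally, if $v'(0)\ge\gamma\theta_1$, then $t_1\le0$ everywhere. □

*Proof of Proposition 3* For $i<I$ and $y>0$, one has $d_i(y)>0$. So $f_i(y)=0$ if and only if $y\in D_i$ and $\alpha_i(y)=1/\beta_i$. Moreover, $f_I=t_I$. The stated condition therefore says exactly that $0<\hat z_1<\dots<\hat z_I$, and these are the numbers listed in (11).

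If the optimum is fully separating, Proposition 2(i) gives $z=\hat z$, so the condition holds. Conversely, if it holds, then $\hat z$ satisfies (4) and maximizes each integral in (3) separately. Together with (5), it is therefore the optimum. □

*Proof of Proposition 4* On $\mathcal P^0$, the income $z_i$ is the positive zero of

$$f_i=1-(1+\beta_i)c_i'+\beta_ic_{i+1}',$$

where the last term is absent for $i=I$. Since $f_i'<0$, the implicit function theorem makes this zero a $\mathcal C^1$ function of the parameters. The strict inequalities (11) persist nearby, and $x$ is $\mathcal C^1$ by (5).

Each parameter moves $z_i$ in the direction in which it moves $f_i$. Note that $\partial c_i'(y)/\partial\theta_i<0$ for $y>0$. At the zero of $f_i$, it follows that

$$\frac{\partial f_i}{\partial\gamma}=\frac1\gamma>0,\qquad\frac{\partial f_i}{\partial\theta_i}>0,\qquad\text{and, for }i<I,\qquad\frac{\partial f_i}{\partial\theta_{i+1}}<0,\qquad\frac{\partial f_i}{\partial\beta_i}=-d_i<0.$$

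No other parameter enters $f_i$. This gives the income effects in (i) and (ii).

When $\gamma$ and $\theta_i$ are fixed, $\tau_i=t_i(z_i)$ moves opposite to $z_i$. For a change in $\theta_i$ with $i<I$, rewrite $f_i(z_i)=0$ as

$$\tau_i=\frac{\beta_i}{1+\beta_i}\,t_{i+1}(z_i).$$

The function $t_{i+1}$ does not involve $\theta_i$, so again $\tau_i$ moves opposite to $z_i$. This completes (ii).

A proportional rise in $\lambda_k$ lowers $\Lambda_j$ for $j<k$. For $k\le j<I$, it lowers $I-\Lambda_j$ and so raises $\Lambda_j$. Since $\beta_j=\Lambda_j-j$, part (iii) follows. Part (iv) adds the effects in (ii) to the reverse of those in (iii), and the signs never conflict. □

*Proof of Proposition 5* Summation by parts now gives

$$\sum_i\lambda_iU_i=IU_1+\sum_{i<I}\lambda_i\beta_i(U_{i+1}-U_i).$$

Since $h(z_i)-x_i=h(0)+\int_0^{z_i}t_i-U_i$, it follows that

$$\Pi-Ih(0)=\sum_i\int_0^{z_i}f_i-IU_1-\sum_{i<I}\lambda_i\beta_i\sigma_i .$$

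This is (3), with $IU_1$ in the role of $B$ and with positive coefficients on the slacks. The functions $t_i$ and $f_i$ still decrease strictly to $-\infty$. They are integrable at zero even if $h'(0)=\infty$, because $h$ is continuous.

When $U_1$ and all the $\sigma_i$ vanish, $U_{i+1}-U_i=\int_0^{z_i}d_i\ge0$, so every participation constraint holds. The argument of Section 3.1 therefore applies, as do the proofs of Propositions 2, 3 and 4(i)–(ii), with three adjustments:

- The inequality $f_i<t_i$ becomes $f_i<\lambda_it_i$.
- Incomes are all positive if $v'(0)=0$ or $h'(0)=\infty$, which gives the bound $t_n(z_n)<h'(z_n)$ as before.
- At the zero of $f_i$, one has $\partial f_i/\partial\gamma=\lambda_ih'(z_i)/\gamma>0$. □
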